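# Sampling and discretization costs add: multilevel optimization of time averages for analytic chaotic systems with well-conditioned shadowing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The infinite time average of a chaotic system is usually measured to accuracy $\varepsilon$ by running a solver of accuracy $\varepsilon$ for a time $\varepsilon^{-2}$. If one time unit at accuracy $\delta$ costs $\delta^{-\gamma}$, the total is $\varepsilon^{-2-\gamma}$. We reduce this to $\varepsilon^{-2}+\varepsilon^{-\gamma}$, up to a power of $\log(1/\varepsilon)$, using the solver only as a black box. We assume that the system is analytic on a trapping region, that all but finitely many modes are damped, that ensemble means relax exponentially, and that the fourth moment of the shadowing condition number grows polynomially in time. If these assumptions hold uniformly in a fixed number of design parameters, the same cost suffices for global minimization, provided the objective has a bounded Hessian and finitely many minimizers with quadratic growth. No method whose cost is polynomial in the number of modes and the other constants has a better exponent. We verify the dynamical assumptions for the Lorenz attractor at the classical parameters. We verify all of them except relaxation for hyperbolic attractors of analytic maps and semiflows with compact derivative in Hilbert space.

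## I. Introduction

This work concerns the cost of minimizing an objective of the form

$$f(x)=\lim_{T\to\infty}\frac1T\sum_{t=1}^{T}g_x(u_t),\qquad u_t=F_x(u_{t-1}),\qquad x\in[0,1]^n, \tag{1}$$

where $F_x$ advances a deterministic ODE or PDE by one time unit and $g_x$ is the output of interest. Both are available only through a solver, which delivers accuracy $\delta$ at cost $\delta^{-\gamma}$. A scheme of order $p$ has $\gamma=1/p$ for an ODE, and typically $\gamma=4/p$ for a PDE in three space dimensions.

The α-DOGSX algorithm of Beyhaghi, Alimo, Zhao and Bewley [1], which extends α-DOGS [2], improves a measurement either by lengthening the run or by refining the mesh. It relies on the error model $\sqrt{(C_0h^p)^2+\sigma_0^2/T}$ for mesh size $h$ and averaging length $T$ (see also [3, 4]). Under this model the best choice of $(h,T)$ costs $\varepsilon^{-2}\cdot\varepsilon^{-\gamma}$, because the whole long run uses the finest mesh.

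Multilevel Monte Carlo [5] turns such products into sums when coarse and fine simulations stay close. Chaotic simulations separate exponentially. The standard multilevel cost exponent then depends on the ratio of the growth rate to the relaxation rate [6]. Fang and Giles [6] removed this dependence for stochastic differential equations by a change of measure, which needs nondegenerate noise of fixed size. In [7] they proposed small noise with Richardson extrapolation to approximate sensitivities of chaotic ODEs. For a deterministic system the two errors compete: the noise must exceed the error of the coarse solver, yet its bias must be brought below $\varepsilon$.

We resolve this conflict. The main result is a measurement procedure of cost

$$\big(\varepsilon^{-2}+\varepsilon^{-\gamma}\big)\log^C(1/\varepsilon), \tag{2}$$

valid for analytic systems with damped high modes, exponential relaxation, and a polynomial fourth-moment bound on the condition number of least squares shadowing [8]. For $\gamma=2$, the exponent falls from 4 to 2. The procedure needs no tangent or adjoint solver. The solver's error may be arbitrary within its tolerance, so no expansion in $h$ is assumed.

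The key idea is to sort trajectories by their condition number. The contribution of each class is shown to be, up to a negligible error, an analytic function of the noise amplitude. Its radius of analyticity shrinks only polynomially with the length of the trajectory. Each class can therefore be sampled with comparatively large noise and then extrapolated to zero noise. Badly conditioned classes need a finer solver, but they are rare.

Several ingredients are borrowed. Likelihood ratios between levels and extrapolation in the noise appear in [6, 7]. Controlling high modes through low ones goes back to [9], and is combined with a change of measure in [10]. The vector field of Lemma II.2 is the least squares shadowing direction [8], and its use for changing variables is familiar from Malliavin calculus [11].

The paper is organized as follows. Section II presents and analyzes the measurement procedure on a finite horizon. Section III treats infinite time averages and their optimization, and proves a matching lower bound. Section IV treats hyperbolic attractors and the Lorenz system. Section V concludes.

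## II. A Multilevel Measurement for Deterministic Systems

### A. Algorithm

In this section $x$ is fixed and omitted. The state space is a real separable Hilbert space $H$. Let $P$ be an orthogonal projection of finite rank $m$ onto the *low modes*, identify $PH$ with $\mathbb R^m$, and put $Q=I-P$. For an ODE one may take $P=I$.

**Assumption 1 (trapping and analyticity).** A set $D\subset H$ contains the open unit ball about a given point $\bar u$, and the open unit ball about $F(u)$ for each $u\in D$. The maps $F$ and $g$ extend holomorphically to the open complex 1-neighborhood $D_1$ of $D$ and are real at real points. On $D_1$ we have $|g|\le1$ and $\|DF\|\le M$, where $M\ge1$.

**Assumption 2 (damped high modes).** $\|Q\,DF\|\le 1/2$ on $D_1$.

**Assumption 3 (solver).** For each $\delta\in(0,1]$ there are Borel maps $F_\delta:H\to H$ and $g_\delta:H\to\mathbb R$ that are within $\delta$ of $F$ and $g$ at real points of $D_1$. One evaluation of the pair costs $\delta^{-\gamma}$.

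The unit radii are a choice of scale. We draw $y_0\in\mathbb R^m$ from the density $\rho(y_0)\propto(1-|y_0|^2)^4$ on the unit ball and set

$$u_0=\bar u+y_0,\qquad u_t=F(u_{t-1}),\qquad \bar f_T=\mathbb E\,g(u_T).$$

**Definition II.1.** The *condition number* $\kappa$ of the trajectory $u_0,\dots,u_T$ is the least constant with the following property. For every forcing $\zeta_1,\dots,\zeta_T\in PH$, the equation

$$v_t=DF(u_{t-1})v_{t-1}+\zeta_t \tag{3}$$

has a solution with $v_0\in PH$ and $\sum_{t=0}^T|Pv_t|^2\le\kappa^2\sum_{t=1}^T|\zeta_t|^2$.

Since $v_0$ is free, $\kappa$ can be moderate even when trajectories separate exponentially.

**Assumption 4 (conditioning).** $\mathbb E\,\kappa^{2\beta}\le K^{2\beta}$ for some $\beta\in(0,2]$.

**Definition II.2.** Let $y=(y_0,\dots,y_T)\in\mathbb R^d$, where $d=m(T+1)$. The *nudged run* along $y$, its *residual* $R=(R_1,\dots,R_T)$ and its output $G$ are

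$$u_0=\bar u+y_0,\qquad u_t=y_t+QF(u_{t-1}),\qquad R_t(y)=y_t-PF(u_{t-1}),\qquad G(y)=g(u_T).$$

Using $F_\delta,g_\delta$ in place of $F,g$ defines $R^\delta,G^\delta$ on all of $\mathbb R^d$.

Note that $u_t=F(u_{t-1})+R_t$. Any $y_0$ and $r\in\mathbb R^{mT}$ with $|y_0|<1$ and $|r|<1$ thus determine a unique path $y$ with $R(y)=r$, and its states lie in $D$. Let $\Omega$ be the set of these paths. The coordinates $(y_0,R)$ on $\Omega$ preserve volume, since their Jacobian matrix is unit triangular. We write $\mathbb E^r$ for the expectation over the path with $y_0\sim\rho$ and $R=r$. In particular $\bar f_T=\mathbb E^0G$.

The matrix $L=DR$ is surjective. When $R=0$, the equation $L\eta=\zeta$ is (3) with $\eta_t=Pv_t$. Hence $1/\kappa$ is the least singular value of $L$.

**Definition II.3.** On $\Omega$ let

$$S=\operatorname{tr}(LL^\top)^{-1}+(1-y_0\cdot y_0)^{-2},\qquad \chi_j=\exp(-2^{-j}S),\qquad\theta_j=\min\{1,2^{-j}S\}.$$

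The *class weights* are $\psi_0=\chi_0$ and $\psi_j=\chi_j-\chi_{j-1}$ for $j\ge1$. We have $S\ge1$ and $0\le\psi_j\le\min\{\chi_j,\theta_j\}$.

The algorithm has the following parameters, given $\varepsilon\in(0,1/2)$.

a. An integer $\Lambda\ge\max\{m,T+1,M,K,\log(1/\varepsilon),\Lambda_0\}$, where $\Lambda_0$ is a large constant depending only on $\beta$.

b. The Chebyshev points $z_i=\cos\frac{(2i-1)\pi}{2k}$, $1\le i\le k=2\Lambda$, and their Lagrange weights $c_i$ for evaluation at 0. Since $k$ is even, $|z_i|\ge1/k$ and $|c_i|=\sqrt{1-z_i^2}/(k|z_i|)\le1$.

c. The noise amplitudes $s_{j,i}=\sigma_jz_i$, where $\sigma_j=\Lambda^{-8}2^{-j}$, and the tolerances $\delta_\ell=\Lambda^{-13}2^{-\ell}$.

d. The finest level $J$, which is the least integer with $2^{\alpha J}\ge\Lambda^{13}/\varepsilon$, where $\alpha=\min\{1,\beta\}$. For large $\Lambda_0$ we have $J\le\Lambda^2$.

e. The sample sizes $N_\ell=\lceil\Lambda^{15}2^{-\beta\ell}\varepsilon^{-2}\rceil$.

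The matrix $L(y)$ is approximated by central differences. For each coordinate vector $\mathbf e$, interpolate $\tau\mapsto R^{\delta_\ell}(y+\tau\mathbf e)$ by a polynomial at $2\Lambda^2+1$ equispaced points of $[-\frac1{16},\frac1{16}]$, and differentiate at 0. Call the resulting matrix $L^{(\ell)}$. Let $\psi_j^{(\ell)}$ be the class weight computed from $L^{(\ell)}$, with $S=\infty$ if $L^{(\ell)}$ is not surjective.

> **Algorithm 1.** Measurement of $\bar f_T$.
>
> For each $0\le j\le\ell\le J$ and $1\le i\le k$, put $s=s_{j,i}$. Let $Y_{j,i,\ell}$ be the mean of $N_\ell$ samples, all generated independently as follows.
>
> 1. Draw $y_0\sim\rho$ and a standard Gaussian $\xi\in\mathbb R^{mT}$. If $|\xi|>3\Lambda$, the sample is 0.
> 2. Run $u_t=F_{\delta_j}(u_{t-1})+s\xi_t$ from $u_0=\bar u+y_0$, and record $y_t=Pu_t$ for $1\le t\le T$.
> 3. The sample is $Z_\ell-Z_{\ell-1}$, computed by nudged runs. Here $Z_{j-1}=0$ and, for $l\ge j$,
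> $$Z_l=G^{\delta_l}(y)\,\psi_j^{(l)}(y)\,W_l,\qquad W_l=\exp\Big(\tfrac12|\xi|^2-\tfrac12\big|R^{\delta_l}(y)/s\big|^2\Big).$$
>
> Return $\hat f=\sum_{j,i,\ell}c_iY_{j,i,\ell}$.

**Remark 1.** The two solvers compared in step 3 follow the same low-mode path, so they never separate. Their disagreement about the low modes is carried by the weights.

### B. Convergence analysis of Algorithm 1

Assumptions 1–4 are in force. In the lemmas, $C$ and the implied constants are absolute, and $B(y,r)$ denotes a ball in $\mathbb C^d$.

**Lemma II.1.**

(a) For $y\in\Omega$, the maps $R$ and $G$ are holomorphic on $B(y,\frac12)$, where $|G|\le1$ and $\|DR\|\le3M$.

(b) For $y\in\Omega$ and $\delta\le\frac18$, we have $|R^\delta-R|\le\Lambda^2\delta$ and $|G^\delta-G|\le5\delta$ at real points of $B(y,\frac18)$.

(c) If $y\in\mathbb R^d$, $|y_0|<1$, $|R^\delta(y)|\le\frac14$ and $\Lambda^2\delta\le\frac14$, then $y\in\Omega$.

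*Proof.* Replace $y$ by $y+\eta$. By Assumption 2 and induction, the states change by $\|\Delta u_t\|\le|\eta_t|+\frac12\|\Delta u_{t-1}\|\le2|\eta|$, so they remain in $D_1$. The same recursion for derivatives shows that $y\mapsto(u_t)$ has derivative of norm at most 2 in $\ell^2$. Thus $\|DR\|\le1+2M$, proving (a).

The computed states satisfy $\|u^\delta_t-u_t\|\le\delta+\frac12\|u^\delta_{t-1}-u_{t-1}\|\le2\delta$. Hence $|R^\delta_t-R_t|\le3M\delta$. Cauchy's estimate gives $\|Dg\|\le2$ within distance $\frac12$ of $D$, and (b) follows.

For (c), suppose $u_0,\dots,u_{t-1}\in D$. The estimate just proved gives $|(R_1,\dots,R_t)|\le\frac12$, so $u_t\in D$. Induction completes the proof. □

The next lemma moves paths between different values of the residual. Fix a real vector $\zeta\in\mathbb R^{mT}$ with $|\zeta|\le4\Lambda$. Let $\Phi_s$ be the flow of the vector field $V=L^\top(LL^\top)^{-1}\zeta$, and put

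$$w_s(y)=\frac{\rho((\Phi_sy)_0)}{\rho(y_0)}\exp\int_0^s\operatorname{div}V(\Phi_{s'}y)\,ds'.$$

At complex points, transposes and dot products are taken without conjugation, and $\rho$ is continued as a polynomial.

**Lemma II.2.** Let $y\in\Omega$ with $|R(y)|\le\frac12$. On the complex disc $|s|\le\Lambda^{-6}/S(y)$, the functions $\Phi_sy$, $S(\Phi_sy)$ and $w_s(y)$ are holomorphic in $s$, the point $\Phi_sy$ lies in $B(y,\frac14)$, and

$$R(\Phi_sy)=R(y)+s\zeta,\qquad|S(\Phi_sy)-S(y)|\le\tfrac12S(y),\qquad|w_s(y)|\le2. \tag{4}$$

Moreover, let $A=\{R=0,\ S\le\bar S\}$ with $\bar S\ge1$, and let $s$ be real with $|s|\le\Lambda^{-6}/\bar S$. Then $\Phi_sA\supset\{R=s\zeta,\ S\le\bar S/2\}$, and for bounded Borel $\varphi$,

$$\mathbb E^{s\zeta}[1_{\Phi_sA}\,\varphi]=\mathbb E^0[1_A\,(\varphi\circ\Phi_s)\,w_s]. \tag{5}$$

*Proof.* Write $S_0=S(y)$, $L_0=L(y)$ and $U=(L_0L_0^\top)^{-1/2}$. Then $\|U\|\le S_0^{1/2}$, and $UL_0$ has orthonormal rows. Put $\varrho=\Lambda^{-2}S_0^{-1/2}$.

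On $B(y,\varrho)$, Lemma II.1(a) and Cauchy's estimate give $\|L-L_0\|\le12M\varrho$. Hence $\|UL-UL_0\|\le12/\Lambda$, and the matrix $\Xi=(UL)(UL)^\top$ equals $I+O(1/\Lambda)$ in operator norm. We have

$$(LL^\top)^{-1}=U\Xi^{-1}U,\qquad V=(UL)^\top\Xi^{-1}U\zeta .$$

Therefore $\operatorname{tr}(LL^\top)^{-1}=(1+O(1/\Lambda))\operatorname{tr}U^2$ and $|V|\le8\Lambda S_0^{1/2}$ on this ball. The quantity $1-y_0\cdot y_0$ is at least $S_0^{-1/2}$ at the center and changes by at most $3\varrho$. So both $S$ and $\rho$ change by a factor $1+O(1/\Lambda)$.

For $|s|\le\Lambda^{-6}/S_0$ the flow moves $y$ by at most $8\Lambda^{-5}S_0^{-1/2}<\varrho/2$. On $B(y,\varrho/2)$, Cauchy's estimate gives

$$|\operatorname{div}V|\le d\cdot16\Lambda S_0^{1/2}/\varrho\le16\Lambda^5S_0 .$$

Hence $w_s=1+O(1/\Lambda)$. Together with $LV=\zeta$, this proves (4). It also shows that $\Phi_sy\in\Omega$ for real $s$.

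The inclusion follows by applying (4) with time $-s$ to a point of $\{R=s\zeta,\ S\le\bar S/2\}$. Finally, in the volume-preserving coordinates $(y_0,R)$ the flow translates $R$. By Liouville's formula, the injective map $y_0\mapsto(\Phi_sy)_0$ at fixed $R=0$ has Jacobian $\exp\int_0^s\operatorname{div}V$. Changing variables gives (5). □

**Lemma II.3.** For $|\zeta|\le4\Lambda$ and $j\ge0$,

$$\Big|\mathbb E^0[G\psi_j]-\sum_ic_i\,\mathbb E^{s_{j,i}\zeta}[G\psi_j]\Big|\le(k+5)e^{-k}. \tag{6}$$

For real $|s|\le\sigma_j$ and $a\in\{1,2\}$,

$$\mathbb E^{s\zeta}\theta_j^a+\mathbb E^{-s\zeta}\theta_j^a\le17\,\mathbb E^0\theta_j^a\le17\,\Lambda^9\,2^{-j\min\{a,\beta\}}. \tag{7}$$

*Proof.* Take $\bar S=2k\,2^j$ in Lemma II.2, so that $4\sigma_j\le\Lambda^{-6}/\bar S$. The function

$$b(s)=\mathbb E^0[1_A\,(G\psi_j)(\Phi_sy)\,w_s]$$

is holomorphic for $|s|\le4\sigma_j$. It is bounded by 4 there, because $\operatorname{Re}S>0$ implies $|\psi_j|\le2$. Hermite's remainder formula [12, Chapter 11] on the circle $|s|=4\sigma_j$ gives

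$$\Big|b(0)-\sum_ic_ib(s_{j,i})\Big|\le4\prod_i\frac{|s_{j,i}|}{4\sigma_j-|s_{j,i}|}\le4\cdot3^{-k}.$$

For real $s$, a path with $R=s\zeta$ outside $\Phi_sA$ has $S>k2^j$, and hence $\psi_j\le e^{-k}$. By (5), $|b(s)-\mathbb E^{s\zeta}[G\psi_j]|\le e^{-k}$. Since $|c_i|\le1$, this proves (6).

For (7), take instead $\bar S=2^j$. By (4) and (5), each of the sets $\Phi_{\pm s}A$ contributes at most $\frac92\mathbb E^0\theta_j^a$. It remains to bound the probabilities of their complements.

For $y\in A$, the function $w_s+w_{-s}-2$ is bounded by 6 on $|s|\le\Lambda^{-6}/S(y)$ and vanishes to second order at 0. By the Schwarz lemma its modulus is at most $6\theta_j^2$ when $|s|\le\sigma_j$. By (5), the two complements have total probability

$$2-\mathbb E^0[1_A(w_s+w_{-s})]\le2\,\mathbb E^0[1_{S>2^j}]+6\,\mathbb E^0\theta_j^2\le8\,\mathbb E^0\theta_j^a .$$

This proves the first inequality of (7).

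For the second, $S\le\Lambda^2\kappa^2+(1-|y_0|^2)^{-2}$ when $R=0$. A beta integral gives $\mathbb E(1-|y_0|^2)^{-4}=\prod_{i=1}^4(1+\frac m{2i})\le\Lambda^4$. Thus $\mathbb E^0S^\beta\le\Lambda^9$ by Assumption 4. Now use $\theta_j^a\le(2^{-j}S)^{\min\{a,\beta\}}$ and $S\ge1$. □

**Lemma II.4.** For $y\in\Omega$ and $j\le\ell\le J$, we have $|\psi_j^{(\ell)}-\psi_j|\le C2^{j-\ell}\theta_j$.

*Proof.* Put $q=\Lambda^2$. The weight of the node $a/(16q)$ in the difference formula, $0<|a|\le q$, has modulus

$$\frac{16q\,(q!)^2}{|a|\,(q-a)!\,(q+a)!}\le16q .$$

By Lemma II.1(b), solver errors contribute at most $32q^2\Lambda^2\delta_\ell$ to each column of $L^{(\ell)}$. Hermite's formula on $|\tau|=\frac14$, applied to $R(y+\tau\mathbf e)-R(y)$, bounds the truncation error by $4M9^{-q}$. Since there are at most $\Lambda^2$ columns and $\ell\le q$, we obtain $\|L^{(\ell)}-L\|\le2^{-\ell}$.

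As a function of the singular values $\lambda_i$ of $L$, the quantity $S^{-1/2}$ has partial derivatives $(S^{-1/2}/\lambda_i)^3$, whose sum is at most 1. Singular values are 1-Lipschitz in the operator norm. So $v=2^{j/2}S^{-1/2}$ is computed with error at most $2^{j-\ell}\le1$.

Finally $\psi_j=\Psi(v)$, where $\Psi(v)=e^{-1/v^2}-e^{-2/v^2}$, or $\Psi(v)=e^{-1/v^2}$ if $j=0$. Whenever $|v'-v|\le1$, we have $|\Psi'(v')|\le C\min\{1,v^{-2}\}=C\theta_j$. □

Write $Z^{j,i}_\ell$ for the variable of step 3, set to 0 when $|\xi|>3\Lambda$. Let $Z^{j,i}_\infty$ be the same variable formed with the exact $G$, $\psi_j$ and $R$.

**Lemma II.5.** For $j\le\ell\le J$,

$$\mathbb E\big(Z^{j,i}_\ell-Z^{j,i}_{\ell-1}\big)^2\le C\Lambda^92^{-\beta\ell},\qquad\mathbb E\big|Z^{j,i}_J-Z^{j,i}_\infty\big|\le C\Lambda^92^{-\alpha J}, \tag{8}$$

$$\Big|\sum_ic_i\,\mathbb EZ^{j,i}_\infty-\mathbb E^0[G\psi_j]\Big|\le C\Lambda e^{-2\Lambda}. \tag{9}$$

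*Proof.* Let $s=s_{j,i}$, so that $|s|\ge\frac12\Lambda^{-9}2^{-j}$. The path of step 2 satisfies $R^{\delta_j}(y)=s\xi$. The event $|\xi|\le3\Lambda$ is therefore a set $\mathcal E$ of paths, and $\mathcal E\subset\Omega$ by Lemma II.1(c). On $\Omega$, Lemma II.1(b) gives

$$|R^{\delta_\ell}-R|/|s|\le2\Lambda^{-2}2^{j-\ell}.$$

Consequently, within $\Omega$,

$$\{|R|\le2\Lambda|s|\}\subset\mathcal E\subset\{|R|\le4\Lambda|s|\}. \tag{10}$$

On $\mathcal E$ the exact weight $W_\infty$ lies in $[\frac12,2]$, and $|W_\ell-W_\infty|\le2^{j-\ell}$. With Lemmas II.1(b) and II.4, this gives

$$|Z_\infty|\le2\theta_j1_{\mathcal E},\qquad|Z_\ell-Z_\infty|\le C2^{j-\ell}\theta_j1_{\mathcal E}. \tag{11}$$

Each $y_t$ is conditionally Gaussian given its predecessors. The path thus has density $\rho(y_0)(2\pi s^2)^{-mT/2}\exp(-\frac12|R^{\delta_j}(y)/s|^2)$. Multiplying by $W_\infty$ replaces $R^{\delta_j}$ by $R$. In the coordinates $(y_0,R)$ we obtain

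$$\mathbb E[1_{\mathcal E}W_\infty\varphi]=\int\mathbb E^{s\zeta}[1_{\mathcal E}\varphi]\,d\mathcal N(\zeta), \tag{12}$$

where $\mathcal N$ is the standard Gaussian law on $\mathbb R^{mT}$.

Take $\varphi=\theta_j^a$. By (7), (10) and the symmetry of $\mathcal N$, we get $\mathbb E[1_{\mathcal E}\theta_j^a]\le C\Lambda^92^{-j\min\{a,\beta\}}$. Combined with (11), this proves (8), because $\beta\le2$ and $\alpha\le1$.

Now take $\varphi=G\psi_j$. Gaussian concentration gives $\mathcal N(|\zeta|>2\Lambda)\le e^{-\Lambda^2/2}$. For $|\zeta|\le2\Lambda$ the indicator in (12) equals 1, by (10). Integrating (6) over these $\zeta$ proves (9). □

**Theorem II.6.** Under Assumptions 1–4, Algorithm 1 satisfies $\mathbb E(\hat f-\bar f_T)^2\le\varepsilon^2$. Its cost is at most

$$\Lambda^{C}\varepsilon^{-\omega},\qquad\omega=2+\frac{\max\{0,\gamma-\beta\}}{\min\{1,\beta\}}, \tag{13}$$

where $C$ depends only on $\beta$ and $\gamma$. In particular, $\omega=\max\{2,\gamma\}$ whenever $\beta\ge\min\{2,\gamma\}$.

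*Proof.* The sum over $\ell$ telescopes, so $\mathbb E\hat f=\sum_{j,i}c_i\mathbb EZ_J^{j,i}$. Also $1-\sum_{j\le J}\psi_j=1-\chi_J\le\theta_J$. By (7)–(9),

$$|\mathbb E\hat f-\bar f_T|\le C\Lambda^{12}2^{-\alpha J}+C\Lambda^3e^{-2\Lambda}\le\varepsilon/2 .$$

There are at most $8\Lambda^5$ triples $(j,i,\ell)$. By (8), each $Y_{j,i,\ell}$ has variance at most $C\Lambda^{-6}\varepsilon^2$. Hence $\operatorname{Var}\hat f\le\varepsilon^2/2$, and the error bound follows.

A sample at level $\ell$ takes polynomially many solver calls in $\Lambda$, each with tolerance at least $\delta_\ell$, and polynomially many real arithmetic operations. The total cost is therefore at most

$$\Lambda^C\max_{\ell\le J}\big(2^{(\gamma-\beta)\ell}\varepsilon^{-2}+2^{\gamma\ell}\big)\le\Lambda^{C'}\big(\varepsilon^{-\omega}+\varepsilon^{-\gamma/\alpha}\big).$$

Since $\beta\le2\alpha$, we have $\gamma/\alpha\le\omega$. □

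**Remark 2.** Theorem II.6 uses no ergodicity. Its cost is polynomial in $T$ when $K$ is, even though the error of an ordinary run may grow like $M^T\delta$.

## III. Optimization of Infinite Time Averages

### A. Algorithm and cost

To pass to (1), we add the usual hypothesis on the initial transient (compare [4, 6]).

**Assumption 5 (long times).** There are constants $c_1,C_1>0$ such that, for all $T\ge1$, we have $|\bar f_T-f|\le C_1e^{-c_1T}$ and Assumption 4 holds with $K=C_1T^{C_1}$.

In this subsection, constants may depend on those in the assumptions, and $\varepsilon$ is small.

**Corollary III.1.** Under Assumptions 1–5, $f$ can be measured with root mean square error $\varepsilon$ at cost at most $\varepsilon^{-\omega}\log^C(1/\varepsilon)$. For $\beta=2$ this is (2).

*Proof.* Apply Theorem II.6 with accuracy $\varepsilon/2$ and $T=\lceil c_1^{-1}\log(2C_1/\varepsilon)\rceil$. □

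We now assume, as in [1], that $\|\nabla^2f\|\le2\hat K$ on $[0,1]^n$, with $\hat K$ known. A standard elimination scheme on Cartesian grids then suffices. Put $\eta_l=n\hat K4^{-l}$.

> **Algorithm 2.** Global minimization of (1).
>
> Start at level $l=0$ with the single cube $[0,1]^n$.
>
> 1. At each vertex of each current cube, take the median of $\lceil C\log(1/\varepsilon)\rceil$ independent measurements with root mean square error at most $\eta_l/2$. Let $b_l$ be the least median.
> 2. If $3\eta_l\le\varepsilon$, return a vertex attaining $b_l$.
> 3. Keep the cubes having a vertex with median at most $b_l+3\eta_l$. Bisect them in every coordinate, increment $l$, and repeat.

**Theorem III.2.** Let Assumptions 1–5 hold uniformly in $x$, and let $\|\nabla^2f\|\le2\hat K$. Suppose that the set $X^*$ of global minimizers is finite and that $f(x)-\min f\ge c\operatorname{dist}(x,X^*)^2$ for some $c>0$. With probability at least $1-\varepsilon$, Algorithm 2 returns a point with $f\le\min f+\varepsilon$ at total cost at most $\varepsilon^{-\omega}\log^C(1/\varepsilon)$.

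*Proof.* The grids involved have polynomially many vertices in $1/\varepsilon$. By the inequalities of Chebyshev and Hoeffding, with probability at least $1-\varepsilon$ every median is within $\eta_l$ of the true value. We work on this event.

Multilinear interpolation on a cube of level $l$ has error at most $\eta_l$. A cube containing a minimizer therefore has a vertex with median at most $\min f+2\eta_l$. Since $b_l\ge\min f-\eta_l$, that cube is kept. By induction $b_l\le\min f+2\eta_l$ at every level, so the returned point has $f\le\min f+3\eta_l$.

Each kept cube has a vertex with $f\le\min f+6\eta_l$, and this vertex lies within $C2^{-l}$ of $X^*$. So the number of cubes per level is bounded. There are $O(\log(1/\varepsilon))$ levels, and Corollary III.1 gives the cost. □

### B. Lower bound

The following argument adapts Bakhvalov's lower bound for randomized integration [13].

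**Theorem III.3.** Fix $\gamma>0$. For each small $\varepsilon$ there is a finite family of systems and solvers with these properties.

(a) Assumptions 1–4 hold for every $T$, with $\beta=2$, $m=O(\log(1/\varepsilon))$, and $M,K$ bounded by absolute constants. Moreover, $|\bar f_T-f|\le2^{-T}\log^C(1/\varepsilon)$.

(b) Any randomized algorithm that accesses the system only through the solver, and estimates $f$ with root mean square error at most $\varepsilon$ on the whole family, has worst-case cost at least $c\,\varepsilon^{-\max\{2,\gamma\}}$.

*Proof.* Choose $\nu$ with $2^{-10}\le2^\nu\varepsilon^2\le2^{-9}$, and let $B=C_\gamma\log(1/\varepsilon)\ge6\nu$. The state consists of $\nu$ planar points $w_i\in\mathbb R^2\cong\mathbb C$ and a scalar $z$. Let $a_i$ be the first coordinate of $w_i$. For signs $b_\iota=\pm1$ indexed by $\iota\in\{\pm1\}^\nu$, define

$$F(w,z)=\Big(\big(B^2w_i^2/|w_i|^2\big)_{i\le\nu},\ \varphi(w)\Big),\qquad\varphi(w)=\sum_\iota b_\iota\prod_{i=1}^\nu\Theta(\iota_ia_i),\qquad\Theta(a)=\frac1{1+e^{B-a}} .$$

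Take $g=z/4$, $P=I$ and $D=\{\,||w_i|-B^2|<1\text{ for all }i,\ |z|<3\}$. Let $\bar u$ have $w_i=B^2$ and $z=0$.

For $|\operatorname{Im}a|\le\frac32$ we have $|\Theta(a)|\le1$, and $|\Theta(a)|\le e^{-B}$ if also $\operatorname{Re}a\le0$. Hence $|\varphi|\le(1+e^{-B})^\nu\le2$ there, and Assumption 1 holds with an absolute $M$.

The linearization expands the angular directions by a factor of at least $3/2$ and erases the radial components of $w$. The variable $z$ does not feed back. Solving (3) backward in the angular components and forward in the others shows that $\kappa$ is bounded by an absolute constant.

The angles evolve by doubling. Each step at least halves the $L^1$ norm of the gradient of their density, which is initially polynomial in $B$. The Poincaré inequality gives the relaxation bound in (a), with

$$f=\tfrac14(2\bar\Theta)^\nu\,2^{-\nu}\sum_\iota b_\iota .$$

Here $\bar\Theta$ is the mean of $\Theta(a_i)$ over the circle of radius $B^2$. Since $2\bar\Theta\ge1-3/B$, we have $(2\bar\Theta)^\nu\ge\frac12$.

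For $\delta\ge2\nu e^{-B}$, let the solver keep only the term of $\varphi$ with $\iota_i=\operatorname{sign}a_i$. Its error is at most $(1+e^{-B})^\nu-1\le\delta$. For smaller $\delta$ let it be exact; such a call costs more than $\varepsilon^{-2}$ when $C_\gamma$ is large. Every call costs at least 1, so an algorithm of cost at most $2^{\nu-1}$ sees at most half of the signs. If the signs are independent and uniform, the conditional variance of $f$ is then at least $2^{-\nu}/128>\varepsilon^2$. This gives the bound $c\varepsilon^{-2}$.

Finally, add the two systems with $\varphi\equiv\pm8\varepsilon$, for which $f=\pm2\varepsilon$. Let their solvers replace $\varphi$ by 0 whenever $\delta\ge8\varepsilon$. Distinguishing them costs at least $(8\varepsilon)^{-\gamma}$. □

Thus no bound of the form (13) can have an exponent below $\max\{2,\gamma\}$. The statement concerns the class of systems, and does not exclude faster methods for one fixed system.

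## IV. Application to Hyperbolic Attractors and the Lorenz Problem

### A. Hyperbolic attractors in Hilbert space

Let $\mathcal A=F(\mathcal A)$ be a compact set that uniformly attracts a neighborhood. Let $F$ and $g$ be real analytic near $\mathcal A$, with $DF(a)$ compact for $a\in\mathcal A$. These regularity properties are standard for semilinear parabolic equations on bounded domains with polynomial nonlinearity [14].

We call $\mathcal A$ *hyperbolic* if there is an invariant splitting $H=E^s\oplus E^c\oplus E^u$ over $\mathcal A$, with norm-continuous projections $\Pi^s,\Pi^c,\Pi^u$, satisfying two conditions.

- $\|DF|_{E^s}\|\le\frac12$, and $DF:E^u(a)\to E^u(Fa)$ has an inverse of norm at most $\frac12$. The value $\frac12$ can be reached by lengthening the time unit.
- Either $E^c=0$, in which case we set $Y=0$, or $F$ is the time-one map of a semiflow $\phi_t$. In the second case $Y(u)=\partial_t\phi_t(u)|_{t=1}$ is continuous near $\mathcal A$, and $Y(a)$ spans the line $E^c(Fa)$.

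**Proposition IV.1.** Let $\mathcal A$ be hyperbolic and $\bar u\in\mathcal A$. Let $P$ be far enough along a sequence of finite-rank orthogonal projections converging strongly to $I$. After rescaling the norm and $g$, Assumptions 1 and 2 hold, and $\kappa\le CT^{3/2}$ for every initial point.

*Proof.* Compactness gives $\sup_{\mathcal A}\|Q\,DF\|\to0$ along the sequence. The maps $F$ and $g$ extend holomorphically to a complex neighborhood of $\mathcal A$ on which $DF$ and $g$ are bounded and $\|Q\,DF\|\le\frac12$. Let $D$ be the union of the pseudo-orbits with errors less than $r$ that start within $r$ of $\mathcal A$. By uniform attraction, $D$ lies in any given neighborhood of $\mathcal A$ when $r$ is small. Rescaling $r$ to 1 gives Assumptions 1 and 2.

Given a trajectory, let $a_t\in\mathcal A$ be nearest to $u_t$. Seek $z_t=z_t^s+z_t^u\in E^s(a_t)\oplus E^u(a_t)$ with $z_0^s=z_T^u=0$, and scalars $\tau_t$ (omitted if $E^c=0$), such that

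$$z_t-DF(u_{t-1})\tilde z_{t-1}+\tau_tY(u_{t-1})=\zeta_t,\qquad1\le t\le T. \tag{14}$$

Here $\tilde z_0=Pz_0$ and $\tilde z_t=z_t$ for $t\ge1$. Compare the left side with the operator whose components are

$$z_t^*-\Pi^*(a_t)DF(a_{t-1})z_{t-1}^*\quad(*=s,u),\qquad\tau_t\,\Pi^c(a_t)Y(a_{t-1}).$$

This operator is inverted by solving forward in $E^s$ and backward in $E^u$. Its inverse is bounded in the supremum norm, uniformly in $T$.

The two operators are arbitrarily close when the rank of $P$ is large and $r$ is small. Indeed, $u_t-a_t$ and $a_t-F(a_{t-1})$ are then small, and $\|Q|_{E^u}\|\le\sup_{\mathcal A}\|Q\,DF\|$. So (14) has a solution bounded by $C\max_t|\zeta_t|$.

Since $DF(Fu)Y(u)=Y(Fu)$, the vectors $v_0=Pz_0$ and $v_t=z_t+(\tau_1+\dots+\tau_t)Y(u_{t-1})$ solve (3). They are bounded by $CT\max_t|\zeta_t|$, which gives $\kappa\le CT^{3/2}$. □

For these attractors, Theorem II.6 holds with $\omega=\max\{2,\gamma\}$ and with cost polynomial in $T$. The bound (2) follows whenever the ensemble means relax exponentially.

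### B. The Lorenz attractor

The test problem of [1] is the Lorenz system, which is not uniformly hyperbolic. We take the classical parameters $(10,28,8/3)$, with vector field $X$, flow $\phi_t$, $F=\phi_1$ and $P=I$. The eigenvalues at the origin are $\lambda_u=(\sqrt{1201}-11)/2\approx11.83$, $-8/3$, and approximately $-22.83$. We use the following known facts.

**(L1)** [15, 16] The attractor is singular hyperbolic, and the origin is its only equilibrium. Near it there is an invariant, uniformly contracted line field $E^s$, tangent to a foliation that is $C^1$ with Hölder derivative. Planes in a center-unstable cone field stay uniformly transverse to $E^s$, and the forward flow multiplies their area by at least a fixed positive constant. On the attractor, $X$ lies in the center-unstable bundle.

**(L2)** [17, Sections 2–4] There is a cross-section $\Sigma$ whose return map is a skew product over an expanding interval map, in coordinates of the same regularity. If $a$ is the interval coordinate, the return time is $-\lambda_u^{-1}\log|a|+O(1)$ and is bounded away from 0. The iterates of Lebesgue measure under the interval map have uniformly bounded densities. Its invariant density $q$ satisfies $\int\operatorname{osc}(q,(a-\eta,a+\eta))\,da\le C\eta^c$ for some $c>0$, where osc is the essential oscillation.

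**(L3)** [15, 18] Time averages of continuous $g$ from almost every nearby point equal $\mu(g)$, where $\mu$ is the physical measure. Correlations of Hölder observables with respect to $\mu$ decay exponentially.

**Theorem IV.2.** Let $g$ be a polynomial. For a suitable point $\bar u$, and after rescaling, the classical Lorenz system satisfies Assumptions 1, 2, 4 and 5 with $\beta=2$. Hence, with any solver satisfying Assumption 3, its infinite time average $\mu(g)$ can be measured with root mean square error $\varepsilon$ at the cost (2).

*Proof.* By the oscillation bound, $q$ is essentially bounded below on some interval away from 0. Take $\bar u$ in the attractor, on $\Sigma$, over the interior of this interval. Assumption 1 follows as in Proposition IV.1, and Assumption 2 is trivial.

*Conditioning.* Fix $\lambda$ with $8/3<\lambda<\lambda_u/4$. Let $\tau$ be the longest return time among the returns to $\Sigma$ that begin before time $T$, counting from the crossing near $u_0$. There are at most $CT$ of them. By (L2), $\mathbb P(\tau>t)\le CTe^{-\lambda_ut}$. So $\Gamma=e^{\lambda\tau}$ satisfies $\mathbb E\Gamma^4\le CT$.

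Choose a plane $\mathcal P_0$ in the cone field containing $X(u_0)$, and let $\mathcal P_t=D\phi_t\mathcal P_0$. We claim that

$$\|D\phi_{t'-t}|_{\mathcal P_t}\|\le CT\,\Gamma\qquad\text{for integers }0\le t'\le t\le T. \tag{15}$$

Call an integer time *regular* if the trajectory is then outside a small fixed ball about the origin. Time 0 is regular, and a run of other times has length at most $\tau+1$. After a bounded number of steps in such a run, domination puts $\mathcal P_t$ close to the eigenplane of $\lambda_u$ and $-8/3$. There each backward step expands by at most $e^\lambda$, in a norm for which the eigenvectors are orthonormal. Hence the backward map has norm at most $C\Gamma$ across any interval with no regular time in its interior.

Let $v_{t'}$ be the backward orbit of a unit vector $v_t\in\mathcal P_t$. The area bound gives $|v_{t'}\wedge X(u_{t'})|\le C$. At regular times $|X|$ is bounded below, so

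$$v_{t'}=b_{t'}X(u_{t'})+v^\perp_{t'},\qquad|v^\perp_{t'}|\le C .$$

At the last regular time not exceeding $t$, we have $|b_{t'}|\le C\Gamma$. Going back from one regular time to the previous one, the flow carries $bX$ to $bX$, and carries $v^\perp$ through vectors of norm at most $C\Gamma$. So $|b|$ increases by at most $C\Gamma$ at each such passage. The same decomposition bounds $v_{t'}$ at intermediate times, proving (15).

Split a forcing as $\zeta_t=\zeta_t^s+\zeta_t^{cu}$ along $E^s\oplus\mathcal P_t$. Then

$$v_{t'}=\sum_{t\le t'}D\phi_{t'-t}\,\zeta_t^s-\sum_{t>t'}D\phi_{t'-t}\,\zeta_t^{cu}$$

solves (3). Hence $\kappa\le CT^2\Gamma$ and $\mathbb E\kappa^4\le CT^9$.

*Relaxation.* Take a thin strip of whole stable leaves of $\Sigma$ around $\bar u$, and slide it along the flow so that it becomes a union of strong stable leaves. A flow box on this strip contains the initial ball when $r$ is small. Its strong stable leaves are labeled by $a$ and the flow time $t$, and the attractor stays away from their ends.

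In this box, the $(a,t)$-marginal of $\mu$ has density $c_0q(a)$ for a constant $c_0>0$. The marginal of the initial law has a compactly supported Hölder density $\bar\rho$. Put $\varphi=\bar\rho/(c_0q)$ in the box and $\varphi=0$ outside. The initial law and $\varphi\mu$ have the same marginal, so contraction of the leaves gives

$$\bar f_T=\int\varphi\,(g\circ\phi_T)\,d\mu+O(e^{-cT}).$$

Mollify $1/q$ at scale $\eta$. By (L2), this changes $\varphi$ by $O(\eta^c)$ in $L^1(\mu)$ and produces a function of Hölder norm $O(1/\eta)$ on the attractor. By (L3),

$$|\bar f_T-\mu(g)|\le C\big(\eta^c+\eta^{-1}e^{-cT}\big).$$

Taking $\eta=e^{-cT/2}$ gives Assumption 5. □

**Remark 3.** The fourth moment is available because $\lambda_u/(8/3)\approx4.44$ exceeds 4. The bound on $\kappa$ deteriorates for trajectories that pass near the origin. The class weights $\psi_j$ keep these rare trajectories from dictating the resolution of all the others.

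## V. Conclusion

Under Assumptions 1–5 with a fourth moment, the averaging length and the mesh resolution need not be paid for together. An infinite time average can be measured at the cost of a long coarse simulation plus a short fine one, up to logarithmic factors. The same holds for its global minimization under the conditions of Theorem III.2. The exponent $\max\{2,\gamma\}$ is optimal for this class, and it depends on neither the Lyapunov exponents nor the relaxation rate.

The result has three limitations. The power of $\Lambda$ is large and has not been optimized, so Algorithm 1 establishes a complexity bound, and its practical efficiency is untested. When $\beta<\min\{2,\gamma\}$, we do not know whether the exponent in (13) is optimal. Finally, the conditioning and relaxation assumptions are not known for turbulent flows. Since $\kappa$ is the reciprocal of a singular value of a computable matrix, its moments can be examined numerically for such flows.
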